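# Extracting Explicit Proofs from Totality Checking with Lemmas and Regular Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Twelf system, a meta-theorem about an LF specification is established by checking that a moded type family is a total relation. The check leaves no proof behind. Wang and Nadathur showed how to recover a proof in the logic $\mathcal M_2$ when neither lemmas nor regular worlds are used. We remove both restrictions. We specify a totality check that admits lemmas, mutual recursion, hypothetical premises, regular worlds with subsumption, splitting at function types and reduction declarations. Its unification and order reasoning are confined to fixed lists of elementary steps. We translate the record of any successful check into a proof, with linearly many inferences, in a first-order logic that we prove sound.

We also show that the target logic had to be enriched. A single lemma can put a totality statement beyond the reach of $\mathcal M_2$. Moreover, there is a statement about closed terms, checked with a single block, that has no proof in our logic without its rule for extending contexts. This holds whatever lemmas, inductions and auxiliary type families are used.

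## 1 Introduction

The logical framework LF [2] represents judgments by types and derivations by terms. Twelf [9] reads LF signatures as logic programs. It certifies a meta-theorem by checking that a program relates every input to some output. Two devices make this practical. *Lemmas* let one program call another that has already been checked. *Regular worlds* describe the contexts that arise when a program descends under binders.

A totality check produces nothing that an independent proof checker could inspect. Wang and Nadathur [18] addressed this by translating checks into proofs in $\mathcal M_2$ [15]. Their theorem concerns programs that call only themselves, have only atomic premises, and split only variables of atomic type. They left lemmas and regular worlds as future work.

Several richer systems can express such reasoning. They include Schürmann's $\mathcal M_2^+$ [14], the calculus of Pientka and Abel [11], and the logic of Nadathur and Southern [8]. Johnson and Nadathur [5] have extended the last of these with a rule for moving theorems between context schemas. Poswolsky and Schürmann [12] studied the conversion of logic programs into functional ones by factoring. We know of no earlier correctness proof for an extraction covering the checks treated here.

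We prove three results.

1. Every totality check of the kind specified in Section 3, with lemmas and worlds, yields a proof in a sound logic $\mathcal M_{\mathsf w}$. The number of inferences is linear in the length of the record of the check (Theorem 13).
2. Some statement that is checked in the empty world with one lemma has no $\mathcal M_2$ proof (Theorem 14).
3. Some statement about closed terms that is checked with one block has no $\mathcal M_{\mathsf w}$ proof avoiding the rule for extending contexts. Adding auxiliary families to the signature does not help (Theorem 17).

The first result concerns a mathematical specification of totality checking, not Twelf's source code. The third rests on a theorem of Joly [6] about finite sets of combinators.

Section 2 collects the facts about LF and worlds that we need. Section 3 specifies totality checking, and Section 4 presents the logic. Section 5 gives the translation. Section 6 proves the two negative results, and Section 7 concludes.

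## 2 LF and Regular Worlds

### 2.1 Syntax and Subordination

We use canonical LF [3]. Terms are $\beta\eta$-long normal forms, and the application $E[\sigma]$ of a substitution includes normalization. A variable or constant used as a term stands for its $\eta$-expansion. Substituting such a term for a variable merely renames a head. Contexts and substitutions double as argument lists.

An expression is *over* $\Psi$ if it is well formed in the context $\Psi$. We write $\Psi'\vdash\sigma:\Psi$ when $\sigma$ gives the variables of $\Psi$ well-typed values over $\Psi'$. The same notation is used when $\Psi$ is itself a context over $\Psi'$. Composition is written $\sigma[\rho]$, so that $E[\sigma][\rho]=E[\sigma[\rho]]$.

We use without comment weakening, exchange, substitution, removal of unused variables and decidability of typing. If $P$ is atomic, every term of type $\Pi\Delta.P$ has the form $\lambda\Delta.\,h\,\tau$, where the head $h$ has a type $\Pi\Gamma_h.P_h$ with $P_h[\tau]=P$.

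The *family* $|A|$ of $A=\Pi\Delta.\,a\,\bar M$ is $a$. The family of a term or head is that of its type. As in [3, 17], the finite signature $\Sigma$ comes with a *subordination* preorder $\preceq$ on families, subject to two conditions:

- if $a:\Pi x_1{:}A_1\ldots x_n{:}A_n.\mathsf{type}$, then $|A_i|\preceq a$;
- $\Pi x{:}A.B$ is well formed only if $|A|\preceq|B|$.

Relating every pair of families gives ordinary LF. For a downward closed set $S$ of families, $\Gamma|_S$ retains the declarations whose family is in $S$. We write $\Gamma|_a$ when $S=\{b\mid b\preceq a\}$.

**Lemma 1** ([3]). *Let $S$ be downward closed and $\Gamma$ a context. Then $\Gamma|_S$ is a context. Let $A$ be a type over $\Gamma$ with $|A|\in S$. Every head occurring in $A$, or in a term of type $A$, has family $\preceq|A|$. Moreover, $A$ is over $\Gamma|_S$, and $\Gamma\vdash M:A$ iff $\Gamma|_S\vdash M:A$.*

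*Proof.* The claim about heads follows from the two conditions by induction on types and terms. The other claims then only add or remove unused variables. ∎

### 2.2 Raising

We use Miller's raising [7], restricted by subordination. Let $\Psi,\Delta,\Gamma$ be a context. For $y{:}A$ in $\Gamma$, put $\Delta_y=\Delta|_{|A|}$. The *raised* context $\Gamma^\Delta$ declares
$$y':\Pi\Delta_y.\,A[{\uparrow}]$$
in place of each $y{:}A$, where ${\uparrow}$ maps each $y$ to $y'\,\Delta_y$. If $\Psi,\Delta\vdash\tau:\Gamma$, let $\tau^\Delta$ map $y'$ to $\lambda\Delta_y.\tau(y)$. Raising commutes with substitution for $\Psi$, since substitution preserves families.

**Lemma 2.** *$\Gamma^\Delta$ is a context over $\Psi$, and $\Psi,\Gamma^\Delta,\Delta\vdash{\uparrow}:\Gamma$. If $\Psi,\Delta\vdash\tau:\Gamma$, then $\Psi\vdash\tau^\Delta:\Gamma^\Delta$ and ${\uparrow}[\tau^\Delta]=\tau$.*

*Proof.* Use induction on $\Gamma$, with last declaration $y{:}A$. By Lemma 1, the variables of $\Delta$ outside $\Delta_y$ do not occur in $A[{\uparrow}]$, in $\tau(y)$, or in the types of $\Delta_y$. So both abstractions over $\Delta_y$ are well formed. The induction hypothesis gives $A[{\uparrow}][\tau^\Delta]=A[\tau]$, so $\tau^\Delta(y')$ has the required type. Applying it to $\Delta_y$ returns $\tau(y)$. ∎

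### 2.3 Worlds and Subsumption

A *block* $\beta$ is a context divided into two parts $\Theta_\beta,\Delta_\beta$. The variables of $\Delta_\beta$ are its *parameters*. A *world* $W$ is a finite set of blocks.

A *$W$-context over $\Psi$* is a sequence $\Phi$ of labelled instances $\beta(\bar N;\Delta)$ with $\beta\in W$. Here $\bar N$ instantiates $\Theta_\beta$ over $\Psi$ and the preceding instances, and $\Delta$ is $\Delta_\beta[\bar N]$ with fresh variables. For typing and restriction, we identify $\Phi$ with the concatenation of these $\Delta$. When no $\Psi$ is mentioned, it is empty.

The next notion is a version of world subsumption [3, 5].

**Definition 3.** For downward closed $S$, we write $W\sqsubseteq_S W'$ if for each $\beta\in W$ there is a possibly empty $W'$-context $\Phi_\beta$ over $\Theta_\beta|_S$ with $\Phi_\beta|_S=\Delta_\beta|_S$.

**Lemma 4.** *If $W\sqsubseteq_S W'$, then for every $W$-context $\Phi$ there is a $W'$-context $\Phi'$ with $\Phi'|_S=\Phi|_S$.*

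*Proof.* The empty case is clear. Suppose $\Phi'$ has been found for $\Phi$, and consider $\Phi,\beta(\bar N;\Delta)$. Let $\bar N_S$ be the part of $\bar N$ that instantiates $\Theta_\beta|_S$. By Lemma 1 it is well typed in $\Phi|_S$, hence in $\Phi'$. Append $\Phi_\beta[\bar N_S]$ to $\Phi'$. Name its variables with families in $S$ as in $\Delta$, and give the others fresh names. ∎

## 3 Totality Checking with Lemmas and Worlds

This section specifies what a successful check must record. Its components are modelled on the mode, termination, reduction and coverage checks of [9, 10, 13, 16]. As in [18], how a checker finds the record plays no role.

### 3.1 Atoms and Rigid Heads

The *simple type* of an LF term is obtained from its type by replacing every atomic type with $o$. There are three kinds of *atom* over a context $\Psi$.

- A *block atom* is $\beta(\bar N;\bar M)$, where $\Psi\vdash(\bar N,\bar M):(\Theta_\beta,\Delta_\beta)$.
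- An *equation* is $M\doteq N$, where $M$ and $N$ are long normal forms of one simple type, built from $\Sigma$ and $\Psi$. Only simple typing is required here.
- An *order atom* is $\bar s<\bar t$ or $\bar s\le\bar t$, for tuples of *sizes* of equal length. A size is a natural number or an expression $\|\Delta\vdash M\|$, where $M$ is a term with a given type over $\Psi,\Delta$. We omit an empty $\Delta$.

Atoms over a $W$-context $\Phi$ have truth values. A block atom is true if it is one of the instances making up $\Phi$. An equation is true if its sides are identical.

For order atoms, let $r(a)$ be the number of families $b\preceq a$. If $M$ has family $a$, the value of $\|\Delta\vdash M\|$ is the ordinal
$$\omega\cdot r(a)+n,$$
where $n$ counts the occurrences of heads in $M$ whose family $b$ satisfies $a\preceq b\preceq a$. A number is its own value. Tuples are compared lexicographically.

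Let $C$ be a set of atoms over $\Psi$. A *solution* of $(\Psi;C)$ in $\Phi$ is a substitution $\Phi\vdash\rho:\Psi$ making $C[\rho]$ true.

A head is *rigid* relative to $C$ if it is a constant, a locally bound variable, or a variable of $\Psi$ that is the $i$-th parameter of some atom $\beta(\ldots)$ in $C$. In the last case it has *position* $(\beta,i)$. A solution can at most rename a rigid head. An occurrence is rigid if it lies in no argument of a non-rigid head.

### 3.2 Order Reasoning

An *order derivation* obtains an order atom from assumed atoms by the following rules. Here $s\approx t$ provides both $s\le t$ and $t\le s$.

1. The relation $\le$ is reflexive and contains $<$. Comparisons compose transitively, strictly if either is strict. True comparisons of numbers are axioms.
2. From $\bar s<\bar t$ infer $\bar s\bar s'<\bar t\bar t'$. From $\bar s\le\bar t$ and $\bar s'<\bar t'$ infer $\bar s\bar s'<\bar t\bar t'$, and likewise with $\le$ throughout.
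3. $\|\Delta\vdash M_i\|<\|\Delta\vdash h\,M_1\ldots M_n\|$ if $h$ is rigid.
4. $\|\Delta\vdash\lambda x.M\|\approx\|\Delta,x{:}A\vdash M\|$, where $A$ is the type of $x$.
5. $\|\Delta\vdash M\|\approx\|\Delta'\vdash M[\theta]\|$ if $\Psi,\Delta'\vdash\theta:\Delta$ and each variable of $\Delta$ either is mapped to a rigid head or has family strictly below that of $M$.

**Lemma 5.** *A solution of the assumptions of an order derivation makes its conclusion true.*

*Proof.* Rules 1, 2 and 4 are immediate. In rule 3 the head survives substitution, and the family of $M_i$ is $\preceq$ that of $h$. If it is strictly below, $r$ decreases. Otherwise $r$ is unchanged and at least the occurrence of $h$ is lost.

In rule 5, let $a$ be the family of $M$. Apart from renaming heads within their families, $\theta$ changes only subterms whose family is strictly below $a$. By Lemma 1, these contain no counted head before or after the change. ∎

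A decrease in a nesting of lexicographic and simultaneous orders is a lexicographic decrease of the flattened tuple, so tuples suffice. A final numerical component can order the members of a mutual recursion.

### 3.3 Coverage

A *goal* is a pair $(\Psi;C)$, where $C$ is a finite set of block atoms and equations. A *refinement step* in $W$ replaces it by finitely many successors $(\Psi_j;C_j)$, each with a substitution $\Psi_j\vdash\sigma_j:\Psi$. The set $C_j$ consists of $C[\sigma_j]$ and any atoms that the step adds. Unless stated otherwise, $\sigma_j$ is the identity on $\Psi$.

The first step below is splitting [16], and the others are steps of pattern unification [7]. Equations are read symmetrically, and $\bar y,\bar z$ denote lists of bound variables.

**Split.** Choose $X:\Pi\Delta.\,a\,\bar N$ in $\Psi$. There is a successor for each head $h:\Pi\Gamma_h.\,a\,\bar N'$ that is a constant, a variable of $\Delta$, or a parameter of a block $\beta\in W$. In the last case, first extend $\Psi$ by a fresh copy of $\Theta_\beta,\Delta_\beta$ and add the atom $\beta(\Theta_\beta;\Delta_\beta)$. In all cases, extend the context by $\Gamma_h^\Delta$ and add
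$$X\doteq\lambda\Delta.(h\,\Gamma_h)[{\uparrow}]\qquad\text{and}\qquad\lambda\Delta.N_l\doteq\lambda\Delta.N'_l[{\uparrow}]\ \text{ for each }l.$$

**Decompose.** Choose an equation $\lambda\bar x.h\,\bar M\doteq\lambda\bar x.h'\,\bar N$ with rigid heads.

- If the heads are the same constant or bound variable, add the equations $\lambda\bar x.M_l\doteq\lambda\bar x.N_l$.
- If two chosen block atoms give the heads the same position, add these equations and also equate the corresponding components of the two atoms.
- Otherwise there is no successor.

**Solve.** Choose an equation $\lambda\bar x.X\,\bar y\doteq\lambda\bar x.M$ with $\bar y$ distinct. Suppose $\Psi$ can be permuted into $\Psi_1,X{:}A,\Psi_2$ with $\Psi_1\vdash\lambda\bar y.M:A$. The single successor removes $X$ and substitutes $\lambda\bar y.M$ for it.

**Prune.** Choose $X:\Pi\Delta.P$ with $P$ atomic. Let $\Delta'$ omit the $l$-th declaration of $\Delta$, and suppose $\Pi\Delta'.P$ is well formed. The single successor replaces $X$ by $X':\Pi\Delta'.P$ and substitutes $\lambda\Delta.X'\Delta'$ for $X$. The step requires one of the following in $C$:

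- an equation $\lambda\bar x.X\,\bar y\doteq\lambda\bar x.X\,\bar z$ with $y_l\ne z_l$;
- an equation $\lambda\bar x.M\doteq\lambda\bar x.N$, where $X\,\bar y$ occurs rigidly in $M$ and $y_l$ is a member of $\bar x$ not free in $N$.

**Occurs.** Choose an equation $\lambda\bar x.X\,\bar y\doteq\lambda\bar x.h\,\bar M$, where $h$ is rigid and some $X\,\bar z$ occurs rigidly in $\bar M$. There is no successor.

A *part* of $\lambda\bar x.h\,\bar M$ is a term $\lambda\bar y.N$, where $N$ is $h\,\bar M$ or some $M_l$, and $\bar y$ is a sublist of $\bar x$ containing those members of $\bar x$ that are free in $N$.

**Lemma 6.** *Let $\rho$ solve a goal in a $W$-context $\Phi$. For any refinement step in $W$, some successor has a solution $\rho'$ in $\Phi$ with $\rho=\sigma_j[\rho']$. If $\Phi$ is empty, $\rho'$ can be chosen so that each of its values is a value of $\rho$ or a part of one.*

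*Proof.* For Split, write $\rho(X)=\lambda\Delta.h\,\tau$ and choose the successor for $h$. If $h$ is declared in $\Phi$, map the copy of its block to the instance containing $h$. Map the raised variables by $\tau^{\Delta[\rho]}$. This is well typed by Lemma 2. The added equations hold by that lemma and the typing of $\rho(X)$.

For Decompose, the heads coincide under $\rho$, and so do their arguments. Each variable of $\Phi$ occupies one position in one instance. Hence the third alternative cannot arise, and in the second the two atoms denote the same instance. Take $\rho'=\rho$.

For Solve, the equation gives $\rho(X)=(\lambda\bar y.M)[\rho]$. Restrict $\rho$ to the remaining variables.

For Prune, write $\rho(X)=\lambda\bar w.U$, and suppose $w_l$ occurs in $U$. An equation of the first form would then have $y_l$ and $z_l$ at the same place. One of the second form would have $y_l$ free in just one body. Both are impossible, so we may take $\rho'(X')=\lambda\Delta'.U$.

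For Occurs, the right side would contain more occurrences of heads than the left, so $\rho$ cannot exist.

The last assertion can be read off these constructions. ∎

**Definition 7.** A *pattern* for a goal $(\Psi;B)$ is a triple $(\Psi';B';\pi)$, where $\Psi'\vdash\pi:\Psi$ and $B'$ is a set of block atoms over $\Psi'$. A *cover* in $W$ by a set of patterns is a finite tree of refinement steps in $W$ rooted at the goal. Each node $(\Psi'';C'')$ at which no step is applied must specify one of the patterns and a substitution $\Psi''\vdash\theta:\Psi'$ such that
$$\sigma=\pi[\theta]\qquad\text{and}\qquad B'[\theta]\subseteq C''.$$
Here $\sigma$ is the composite of the substitutions from the root to that node.

### 3.4 Mode and World Checking

Some families are designated as *predicates*. They are arranged in a sequence of *groups*, whose members may be mutually recursive. Each predicate $a$ has:

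- a *mode*, which divides its kind as $\Pi\Gamma^I_a.\Pi\Gamma^O_a.\mathsf{type}$;
- a world $W_a$;
- a *measure* $\mu_a$, which is a tuple of sizes over $\Gamma^I_a$;
- a *reduction declaration* $R_a$, which is a possibly empty conjunction of order atoms over $\Gamma^I_a,\Gamma^O_a$.

Members of a group share their world and the length of their measures. Put
$$\Gamma^+_a=\Gamma^O_a,\ d:a\,\Gamma^I_a\,\Gamma^O_a,\qquad F_a=\exists\Gamma^+_a.R_a,\qquad T_a=\forall\Gamma^I_a.F_a.$$
When $R_a=\top$, the formula $T_a$ is the totality statement of [18].

A *clause* for $a$ is a constant of family $a$, or a parameter of family $a$ in a block $\beta\in W_a$. For a constant $c$, let $\Omega_c$ and $B_c$ be empty. For a parameter, let $\Omega_c=\Theta_\beta,\Delta_\beta$ and $B_c=\{\beta(\Theta_\beta;\Delta_\beta)\}$. In both cases $c$ has a type $\Pi\Gamma_c.\,a\,\sigma^I\sigma^O$ over $\Omega_c$.

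A *mode check* for $c$ permutes $\Gamma_c$ into a context
$$\Xi_0,\ \Xi_1,d_1{:}A_1,\ \ldots,\ \Xi_m,d_m{:}A_m,\qquad A_i=\Pi\Delta_i.\,b_i\,\sigma^I_i\,\sigma^O_i,$$
over $\Omega_c$. The $A_i$ are the *premises*. Each $b_i$ is a predicate, either in the group of $a$ (a *recursive* premise) or in an earlier group (a *lemma* premise). Put
$$\Psi_0=\Omega_c,\Xi_0,\qquad\Psi_i=\Psi_{i-1},\Xi_i,d_i{:}A_i.$$
We require that $\sigma^I$ is over $\Psi_0$, that $\Delta_i$ is over $\Psi_{i-1}$, and that $\sigma^I_i$ is over $\Psi_{i-1},\Delta_i$. For $i\ge1$, every variable of $\Xi_i$ must occur in $\sigma_i^O$. By Lemma 1, these variables have families $\preceq b_i$.

A *world check* gives, for each premise, a context $\Phi_i$ with $\Phi_i|_{b_i}=\Delta_i$.

- For a recursive premise, $\Phi_i$ is a $W_a$-context over $\Psi_{i-1}$.
- For a lemma premise, the check also gives a downward closed $S_i\ni b_i$ and witnesses for $W_a\sqsubseteq_{S_i}W_{b_i}$. Here $\Phi_i$ is a $W_{b_i}$-context over $\Psi_{i-1}|_{S_i}$.

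The results of the $i$-th call are described by
$$E_i=(\Gamma^+_{b_i}[\sigma^I_i])^{\Phi_i},\qquad J_i=(R_{b_i}[\sigma^I_i])^{\Phi_i}.$$
Here raising a conjunction of order atoms over $\Phi$ replaces each $\|\Delta\vdash M\|$ by $\|\Phi,\Delta[{\uparrow}]\vdash M[{\uparrow}]\|$.

The clause expects these results to have the shape
$$\pi_i=\big(\mathrm{id},\ (\sigma^O_i,\ d_i\,\Delta_i)^{\Phi_i}\big).$$
By Lemma 2, $\Psi_i\vdash\pi_i:(\Psi_{i-1},E_i)$. The facts available after $i$ premises are
$$K_i=B_c\cup\{J_1[\pi_1],\ldots,J_i[\pi_i]\}.$$

### 3.5 Termination and Reduction Checking

Write $\mathrm{at}(\Phi)$ for the instances of $\Phi$, regarded as block atoms.

A *termination check* gives, for each recursive premise, an order derivation of
$$\mu_{b_i}[\sigma^I_i]<\mu_a[\sigma^I]$$
over $\Psi_{i-1},\Phi_i$, from $\mathrm{at}(\Phi_i)$ and the atoms in $K_{i-1}$.

A *reduction check* derives each conjunct of $R_a[\sigma^I,\sigma^O]$ over $\Psi_m$ from the atoms in $K_m$.

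### 3.6 Input and Output Coverage Checking

An *input check* for $a$ is a cover in $W_a$ of $(\Gamma^I_a;\emptyset)$ by the patterns $(\Psi_0;B_c;\sigma^I)$ of its clauses.

An *output check* for the $i$-th premise of $c$ first selects a triple $(W^*,\Psi^*,B^*)$. It may select the *caller's* triple $(W_a,\Psi_{i-1},B_c)$. For a lemma premise it may instead select the *callee's* triple $(W_{b_i},\Psi_{i-1}|_{S_i},\emptyset)$. It then gives a cover in $W^*$ of the goal $(\Psi^*,E_i;B^*)$ by the single pattern
$$(\Psi^*,\Xi_i,d_i{:}A_i;\ B^*;\ \pi_i).$$
The identity part of $\pi_i$ is restricted to $\Psi^*$. For the callee's triple, Lemma 1 shows that the goal and pattern are well formed.

**Definition 8.** A *totality record* consists of an input check for each predicate, together with mode, world, termination, reduction and output checks for each of its clauses. Its *length* is the total number of predicates, clauses, premises, and nodes in covers and order derivations.

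Because $\pi_i$ fixes the variables already known, no separate freshness test is needed. This matters: the test printed in [18] compares the outputs of a premise only with the inputs of that same premise. Read literally, it accepts
$$a\ \mathsf z\ Y\ \mathsf z,\qquad a\ (\mathsf s\,X)\ Y\ \mathsf z\leftarrow a\ X\ \mathsf z\ Y$$
with two inputs and one output, although the inputs $\mathsf s\,\mathsf z,\ \mathsf s\,\mathsf z$ have no output. We understand [18] as requiring freshness for all variables known at the time of the call.

## 4 A Logic for Explicit Proofs

The logic $\mathcal M_{\mathsf w}$ is an intuitionistic first-order logic whose quantifiers range over LF terms. Its rules do not mention clauses or modes. The formulas are
$$F::=\text{atom}\mid F_1\wedge\dots\wedge F_n\mid F\supset F\mid\forall\Gamma.F\mid\exists\Gamma.F,$$
with $\top$ the empty conjunction. A sequent has the form $\Psi;H\vdash_W F$, where $F$ and the finite set $H$ of formulas are over $\Psi$. A *proof* is a list of sequents, each annotated with a rule instance deriving it from earlier ones. A lemma is therefore proved only once.

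### 4.1 The Logical Rules

We have the hypothesis rule, the natural deduction rules for $\wedge$ and $\supset$, and the following. In the rules that mention $\tau$, we require $\Psi\vdash\tau:\Gamma$.

$$\frac{\Psi,\Gamma;H\vdash_W F}{\Psi;H\vdash_W\forall\Gamma.F}\ \forall I\qquad\frac{\Psi;H\vdash_W\forall\Gamma.F}{\Psi;H\vdash_W F[\tau]}\ \forall E\qquad\frac{\Psi;H\vdash_W F[\tau]}{\Psi;H\vdash_W\exists\Gamma.F}\ \exists I$$

$$\frac{\Psi;H\vdash_W\exists\Gamma.F\qquad\Psi,\Gamma;H,F\vdash_W G}{\Psi;H\vdash_W G}\ \exists E$$

$$\frac{\Psi;H\vdash_W F\qquad\Psi'\vdash\sigma:\Psi\qquad H[\sigma]\subseteq H'}{\Psi';H'\vdash_W F[\sigma]}\ \mathsf{inst}$$

### 4.2 Case Analysis and Induction

For each refinement step in $W$ from $(\Psi;C)$ to successors $(\Psi_j;C_j)$, there is a rule
$$\frac{\Psi_j;C_j,H[\sigma_j]\vdash_W F[\sigma_j]\quad\text{for all }j}{\Psi;C,H\vdash_W F}\ \mathsf{case}.$$
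Each order rule is also a rule $\mathsf{ord}$ on the conclusions of sequents. Rigidity is determined by the block atoms in $H$.

For induction, take formulas $\forall\Gamma_j.F_j$ for $1\le j\le n$, and tuples of sizes $\mu_j$ over $\Psi,\Gamma_j$ of a common length. With primes denoting fresh copies, put
$$I_j=\{\forall\Gamma'_l.\ \mu'_l<\mu_j\supset F'_l\mid1\le l\le n\}.$$
The rule is
$$\frac{\Psi,\Gamma_j;H,I_j\vdash_W F_j\quad\text{for all }j}{\Psi;H\vdash_W\bigwedge_j\forall\Gamma_j.F_j}\ \mathsf{ind}.$$

### 4.3 The Rules for Worlds

In these rules $R$ is a conjunction of order atoms. The first adapts the introduction of new parameters in $\mathcal M_2^+$ [14]. The second is a form of the transport principle of [3, 5].

$$\frac{\Psi,\Phi_0;H,\mathrm{at}(\Phi_0)\vdash_W\exists\Gamma.R}{\Psi;H\vdash_W\exists\Gamma^{\Phi_0}.R^{\Phi_0}}\ \mathsf{new}\qquad\qquad\frac{\Psi|_S;\emptyset\vdash_{W'}\exists\Gamma.R}{\Psi;H\vdash_W\exists\Gamma.R}\ \mathsf{world}$$

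In $\mathsf{new}$, $\Phi_0$ is a $W$-context over $\Psi$. In $\mathsf{world}$, the families of the variables of $\Gamma$ lie in $S$, and witnesses for $W\sqsubseteq_SW'$ are supplied.

Every inference can be checked by LF type checking, substitution and syntactic tests. There is no search for unifiers and no global termination condition.

### 4.4 Soundness

For a formula over a $W$-context $\Phi$, define $\Phi\Vdash F$ as follows. Here $\Phi'$ ranges over the $W$-contexts having $\Phi$ as a prefix.

- An atom is forced if it is true, and a conjunction if all its conjuncts are forced.
- $\Phi\Vdash F\supset G$ if every $\Phi'$ forcing $F$ forces $G$.
- $\Phi\Vdash\forall\Gamma.F$ if $\Phi'\Vdash F[\tau]$ for all $\Phi'$ and all $\Phi'\vdash\tau:\Gamma$.
- $\Phi\Vdash\exists\Gamma.F$ if $\Phi\Vdash F[\tau]$ for some $\Phi\vdash\tau:\Gamma$.

By induction on formulas, forcing persists under extension. A sequent $\Psi;H\vdash_WF$ is *valid* if, for every $W$-context $\Phi$ and every $\Phi\vdash\rho:\Psi$, forcing $H[\rho]$ implies forcing $F[\rho]$.

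**Theorem 9.** *Every provable sequent is valid.*

*Proof.* The logical rules preserve validity as in any Kripke model, and $\mathsf{inst}$ does so by composition of substitutions. For the other rules, fix $\Phi$ and $\rho$ forcing the hypotheses of the conclusion.

For $\mathsf{ord}$, use Lemma 5. For $\mathsf{case}$, Lemma 6 supplies $j$ and $\rho'$ with $\rho=\sigma_j[\rho']$ and $C_j[\rho']$ true. Apply the $j$-th premise to $\rho'$.

For $\mathsf{ind}$, we show $\Phi'\Vdash F_j[\rho,\tau]$ for all $j$, all extensions $\Phi'$ and all $\Phi'\vdash\tau:\Gamma_j[\rho]$. Use well-founded induction on the value of $\mu_j[\rho,\tau]$. Values do not change under extension, so the induction hypothesis gives $\Phi'\Vdash I_j[\rho,\tau]$. Since $H[\rho]$ persists, the $j$-th premise applies.

For $\mathsf{new}$, the sequence $\Phi,\Phi_0[\rho]$ is a $W$-context that forces the hypotheses of the premise. We obtain a witness $\tau$ over it. By Lemma 2, $\tau^{\Phi_0[\rho]}$ instantiates $\Gamma^{\Phi_0}[\rho]$ over $\Phi$. The same lemma shows that the resulting sizes have the same terms as bodies as those in $R[\rho,\tau]$. They therefore have the same values.

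For $\mathsf{world}$, take $\Phi'$ from Lemma 4. By Lemma 1, the restriction of $\rho$ to $\Psi|_S$ is well typed in $\Phi|_S=\Phi'|_S$, hence in $\Phi'$. The premise gives a witness over $\Phi'$. By Lemma 1 again, it is over $\Phi'|_S$, hence over $\Phi$. The sizes in $R$ keep their values. ∎

## 5 From Totality Records to Proofs

### 5.1 Overview

The translation has the outline of [18]: an induction, then case analyses, then an argument for each clause. The difference lies in how the pieces are joined. Wang and Nadathur substitute into the proof for a clause and must show that its case analyses survive. We prove one sequent for each clause and one for each premise, and join them by $\mathsf{inst}$ and $\exists E$. The induction hypotheses carry their own order constraints, so $\mathsf{inst}$ cannot disturb termination.

Fix a totality record. Let $I_a$ be the induction hypotheses for $a$ when $\mathsf{ind}$ is applied to the formulas $T_b$ and measures $\mu_b$ of its group.

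### 5.2 Translating Covers

**Lemma 10.** *Suppose $(\Psi;B)$ has a cover in $W$, and let $H$ and $F$ be over $\Psi$. Suppose that*
$$\Psi';B',H[\pi]\vdash_WF[\pi]$$
*has been proved for each pattern $(\Psi';B';\pi)$. Then $\Psi;B,H\vdash_WF$ can be proved with one further inference per node.*

*Proof.* To a node $(\Psi'';C'')$ with composite substitution $\sigma$, assign the sequent $\Psi'';C'',H[\sigma]\vdash_WF[\sigma]$. If a step is applied there, this follows from the successors' sequents by $\mathsf{case}$. Otherwise it follows from the pattern's sequent by $\mathsf{inst}$ with $\theta$, since $\sigma=\pi[\theta]$ and $B'[\theta]\subseteq C''$. The root carries the desired sequent. ∎

### 5.3 Translating Clauses

Fix a clause $c$ for $a$, with the notation of Section 3.4. Write $I=I_a[\sigma^I]$. Assume that $\cdot;\emptyset\vdash_{W_b}T_b$ has been proved for every $b$ in an earlier group. The formula
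$$Y_i=\exists(\Xi_i,d_i{:}A_i).\,J_i[\pi_i]$$
says that the $i$-th premise can be satisfied.

**Lemma 11.** *For $1\le i\le m$, the sequent $\Psi_{i-1};K_{i-1},I\vdash_{W_a}Y_i$ is provable.*

*Proof.* Write $b=b_i$ and $Z_i=\exists E_i.J_i$. We first prove $Z_i$ and then deduce $Y_i$.

Suppose the premise is recursive. Work over $\Psi_{i-1},\Phi_i$ with hypotheses $K_{i-1},I,\mathrm{at}(\Phi_i)$. The termination check becomes a proof of $\mu_b[\sigma^I_i]<\mu_a[\sigma^I]$ by the hypothesis rule, $\wedge E$ and $\mathsf{ord}$. Apply $\forall E$ with $\sigma^I_i$ to the member of $I$ for $b$, and then $\supset E$. This gives $F_b[\sigma^I_i]$. The rule $\mathsf{new}$ yields
$$\Psi_{i-1};K_{i-1},I\vdash_{W_a}Z_i.\tag{1}$$

Suppose instead that it is a lemma premise. By Lemma 1 and weakening, $\sigma^I_i$ is over $\Psi_{i-1}|_{S_i},\Phi_i$. From $T_b$, the rules $\mathsf{inst}$ and $\forall E$ give
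$$\Psi_{i-1}|_{S_i},\Phi_i;\ \mathrm{at}(\Phi_i)\vdash_{W_b}F_b[\sigma^I_i].$$
Then $\mathsf{new}$ gives
$$\Psi_{i-1}|_{S_i};\emptyset\vdash_{W_b}Z_i.\tag{2}$$
The variables of $E_i$ have families $\preceq b$, so $\mathsf{world}$ gives (1) in this case too.

Now let $(W^*,\Psi^*,B^*)$ be the triple of the output check. The formula $Y_i$ is over $\Psi^*$, on which $\pi_i$ is the identity. Hence $Y_i[\pi_i]=Y_i$. The hypothesis rule and $\exists I$ with the identity witness prove
$$\Psi^*,\Xi_i,d_i{:}A_i;\ B^*,J_i[\pi_i]\vdash_{W^*}Y_i.$$
Lemma 10, applied to the output cover, gives
$$\Psi^*,E_i;\ B^*,J_i\vdash_{W^*}Y_i.\tag{3}$$

For the caller's triple, weaken (3) by $\mathsf{inst}$ and combine it with (1) by $\exists E$. For the callee's triple, combine (3) with (2) by $\exists E$ and then apply $\mathsf{world}$. This is permitted because the variables of $\Xi_i$ and $d_i$ have families $\preceq b$. ∎

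**Lemma 12.** *The sequent $\Psi_0;B_c,I\vdash_{W_a}F_a[\sigma^I]$ is provable.*

*Proof.* We prove $\Psi_i;K_i,I\vdash_{W_a}F_a[\sigma^I]$ for $i=m,\ldots,0$. The type of $c$ gives
$$\Psi_m\vdash(\sigma^O,\ c\,\Gamma_c):\Gamma^+_a[\sigma^I].$$
The reduction check gives a proof of $R_a[\sigma^I,\sigma^O]$ from $K_m$. So $\exists I$ proves the sequent for $m$. The sequent for $i-1$ follows from that for $i$ and Lemma 11 by $\exists E$. Finally, $K_0=B_c$. ∎

### 5.4 Correctness of the Translation

**Theorem 13.** *From a totality record of length $N$, in the sense of Definition 8, one can compute an $\mathcal M_{\mathsf w}$ proof with $O(N)$ inferences that contains, for every predicate $a$, the sequent*
$$\cdot;\emptyset\vdash_{W_a}\forall\Gamma^I_a.\,\exists(\Gamma^O_a,\ d:a\,\Gamma^I_a\,\Gamma^O_a).\,R_a.$$
*If all worlds are empty, the proof does not use $\mathsf{new}$.*

*Proof.* Treat the groups in order. For each $a$ in the current group, Lemma 12 proves the sequents that Lemma 10 requires for the input cover, with $H=I_a$ and $F=F_a$. We obtain $\Gamma^I_a;I_a\vdash_{W_a}F_a$. These are the premises of $\mathsf{ind}$, and $\wedge E$ then gives each $T_a$.

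Each predicate, clause, premise and node of the record contributes a bounded number of inferences. If all worlds are empty, every $\Phi_i$ is empty. Each use of $\mathsf{new}$ then repeats its premise and can be omitted. ∎

By Theorem 9, the proof certifies that in every $W_a$-context, all inputs to $a$ have outputs for which $a$ is inhabited and $R_a$ holds.

## 6 The Need for Lemmas and Worlds

### 6.1 Lemmas

We recall $\mathcal M_2$ as presented in [18]. Its formulas are $\forall\Gamma_1\exists\Gamma_2.\top$. It has left and right quantifier rules, a case rule and a recursion rule, but no cut.

The case rule splits a variable using most general unifiers. In a first-order signature we take these in their usual form, which introduces no new variables. The recursion rule adds the current goal to the assumptions. That assumption may be used only at arguments strictly smaller, in the subterm order, than the current ones. In particular, it cannot be used if the goal has no universal quantifier.

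Consider natural numbers $\mathsf{nat}$, with constructors $\mathsf z$ and $\mathsf s$, and the following declarations.

```
acc  : nat -> nat -> type.
accz : {Y:nat} acc z Y.
accs : {X:nat} {Y:nat} acc X (s Y) -> acc (s X) Y.
run  : nat -> type.
go   : {X:nat} acc X z -> run X.
```

The example is an instance of the familiar need to generalize an induction formula; see [4].

**Theorem 14.** *The predicates $\mathsf{acc}$ and $\mathsf{run}$ have a totality record with empty worlds and a single lemma premise. The formula $T_{\mathsf{run}}=\forall x{:}\mathsf{nat}.\exists d{:}\mathsf{run}\,x.\top$ has no $\mathcal M_2$ proof.*

*Proof.* Make all arguments inputs. Check $\mathsf{acc}$ by splitting and measuring its first argument, and check $\mathsf{run}$ using $\mathsf{acc}$ as a lemma. The output covers are single nodes.

Suppose there is an $\mathcal M_2$ proof. Choose $n$ larger than the size of every witness in it, and identify numbers with numerals. Call $\mathsf{run}\,n$ and the types $\mathsf{acc}\,i\,j$ with $i+j=n$ *critical*. The immediate subterms of a closed term of non-critical type have non-critical types.

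We follow a branch upward, maintaining a closed substitution $\rho$ for its context. Under $\rho$, no variable will have a critical type, and the goal will be $T_{\mathsf{run}}$ or $\exists d{:}\mathsf{run}\,n.\top$.

- At the right universal rule, give $x$ the value $n$.
- At recursion or the left universal rule, keep $\rho$.
- At the left existential rule, the assumption must be an instance of $T_{\mathsf{run}}$ at a smaller argument. Under $\rho$, it asks for an inhabitant of $\mathsf{run}\,n'$ with $n'<n$. Supply the unique one.
- At a case rule, follow the head of the value of the split variable. Extend $\rho$ by that value's immediate subterms. This is a unifier, so the branch exists. Restrict it to the variables that remain.

The branch ends at the right existential rule with a witness $D$. The term $D[\rho]$ is the unique inhabitant of $\mathsf{run}\,n$. It has $n+2$ nested subterms of critical type, starting at its root. No variable of $D$ can supply any of them. Thus $D$ contains at least $n+2$ constants, contrary to the choice of $n$. ∎

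### 6.2 Worlds

One might hope that worlds are only a convenience when the final theorem concerns closed terms. After all, open terms can be represented by closed terms of function type, and these can be split. We show that this hope fails. Let $\Sigma_\lambda$ be the following signature.

```
tm    : type.
app   : tm -> tm -> tm.
lam   : (tm -> tm) -> tm.
is    : tm -> type.
isapp : {M:tm} {N:tm} is M -> is N -> is (app M N).
islam : {M:tm -> tm} ({x:tm} is x -> is (M x)) -> is (lam M).
```

Let $\beta$ have empty $\Theta_\beta$ and parameters $x{:}\mathsf{tm},\ u{:}\mathsf{is}\,x$. Then $\mathsf{is}$ has a totality record in the world $\{\beta\}$, with its argument as input and measure. Splitting and solving leave three goals, covered by $\mathsf{isapp}$, $\mathsf{islam}$ and $u$. The output covers are single nodes. Termination follows from order rule 3 for $\mathsf{isapp}$, and for $\mathsf{islam}$ from
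$$\|M\,x\|\approx\|y{:}\mathsf{tm}\vdash M\,y\|\approx\|\lambda y.M\,y\|<\|\mathsf{lam}\,M\|.$$

Theorem 13 therefore proves
$$T_{\mathsf{is}}=\forall m{:}\mathsf{tm}.\exists d{:}\mathsf{is}\,m.\top$$
in $\{\beta\}$. The rules $\mathsf{inst}$, $\forall E$, $\mathsf{world}$ and $\forall I$ transfer it to the empty world.

To show that $\mathsf{new}$ is unavoidable here, we use the following result about the simply typed $\lambda$-calculus with one base type and no constants. A type is *finitely generated* if there is a finite set of closed terms, of any types, such that each closed term of that type is $\beta\eta$-equal to an applicative combination of them.

> **Joly's theorem** ([6]; see also [1]). A type is finitely generated iff there is a bound on the number of distinct variables needed to write its closed normal terms.

In particular,
$$L=(o\to o\to o)\to((o\to o)\to o)\to o$$
is not finitely generated. Indeed, its normal term
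$$\lambda\alpha\,\ell.\ \ell(\lambda x_1.\cdots\ell(\lambda x_n.\ \alpha\,x_1(\alpha\,x_2(\cdots x_n))))$$
needs at least $n$ variables.

Fix a signature $\Sigma'\supseteq\Sigma_\lambda$ and a proof $\mathcal P$ over it. We regard its terms, including those in annotations, as simply typed terms.

Let $\mathcal T$ be a finite set of simple types, closed under components. Choose it to contain the types of the constants of $\Sigma'$ and of all variables and subterms in $\mathcal P$. Let $k\ge1$ bound the arities of the types in $\mathcal T$ and the number of free variables of each subterm in $\mathcal P$.

A *pure* term is one generated by
$$M::=x\mid\mathsf{app}\,M\,M\mid\mathsf{lam}(\lambda x.M),$$
with all variables of type $o$. The *narrow* terms are simply typed terms, not necessarily normal, generated as follows.

1. Variables and constants with types in $\mathcal T$ are narrow.
2. Applications of narrow terms to narrow terms are narrow.
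3. Let $Q$ be narrow, and let $\lambda x.Q$ have its type in $\mathcal T$. Suppose that $\lambda x.Q$ has at most $k$ free variables, or that $Q$ is pure. If $\vartheta$ maps those free variables to narrow terms, then $(\lambda x.Q)\vartheta$ is narrow.

Here $\vartheta$ is applied without capture and without normalization. A closed LF term is *small* if it is $\beta\eta$-equal to a closed narrow term.

**Lemma 15.**

1. *Closed pure terms are small.*
2. *If $M$ occurs in $\mathcal P$ and $\rho$ gives its free variables small values, then $M[\rho]$ is small.*
3. *A part of a small term is small, provided its simple type is in $\mathcal T$.*

*Proof.* Narrow terms are closed under substitution of narrow terms. This follows by induction on their generation, composing the substitution with $\vartheta$ in clause 3. By induction on their structure, pure terms and the terms of $\mathcal P$ are narrow. Claims 1 and 2 follow. Also, each type in $\mathcal T$ has a closed narrow inhabitant, namely $\lambda\bar x.\mathsf{lam}(\lambda y.y)$.

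Weak head reduction preserves narrowness. A narrow application can only arise from clause 2, so its function and argument are narrow. A narrow abstraction can only arise from clause 3. A head redex therefore has the form $((\lambda x.Q)\vartheta)\,Q'$, and it contracts to the narrow term $Q(\vartheta,Q'/x)$.

For claim 3, let the closed narrow term $Q$ represent $\lambda\bar x.h\,\bar M$. Then $Q\,\bar x$ is narrow and represents $h\,\bar M$. By normalization and confluence, it weak head reduces to $h\,\bar Q$, where each $Q_l$ is narrow and represents $M_l$.

So, for any part $\lambda\bar y.N$, the term $N$ has a narrow representative with free variables among $\bar x$. Replace the variables outside $\bar y$ by closed narrow terms. The result still represents $N$, in which those variables are not free. It has at most $k$ free variables, so clause 3 lets us abstract $\bar y$ one variable at a time. ∎

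We next erase the information carried by pure terms. Take fresh variables $\alpha:o\to o\to o$ and $\ell:(o\to o)\to o$, and put $e=\ell(\lambda u.u)$. Obtain $Q^*$ from $Q$ by the replacements
$$\mathsf{isapp}\mapsto\lambda m\,n\,d\,d'.\,\alpha\,d\,d',\qquad\mathsf{islam}\mapsto\lambda m\,f.\,\ell(\lambda u.f\,e\,u),$$
and by replacing every other constant with $\lambda\bar x.e$ at the appropriate type. This operation commutes with substitution and preserves $\beta\eta$-equality.

**Lemma 16.** *There is a finite set $\mathcal C$ of closed constant-free terms such that, for every closed narrow $Q$, the term $\lambda\alpha\,\ell.Q^*$ is $\beta\eta$-equal to an applicative combination of members of $\mathcal C$.*

*Proof.* We prove the claim more generally for
$$\langle Q\rangle_{\bar y}=\lambda\alpha\,\ell\,\bar y.Q^*,$$
where $Q$ is narrow and $\bar y$ lists at most $k+1$ distinct variables with types in $\mathcal T$, including all those free in $Q$. Use induction on the generation of $Q$.

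If $Q$ is a variable or constant, put $\langle Q\rangle_{\bar y}$ in $\mathcal C$.

For an application, $\langle Q\,Q'\rangle_{\bar y}$ results from applying
$$\lambda p\,q\,\alpha\,\ell\,\bar y.\ p\,\alpha\,\ell\,\bar y\,(q\,\alpha\,\ell\,\bar y)$$
to $\langle Q\rangle_{\bar y}$ and $\langle Q'\rangle_{\bar y}$.

Consider $(\lambda x.Q)\vartheta$, where $\lambda x.Q$ has free variables $z_1,\ldots,z_r$ with $r\le k$. The free variables of each $\vartheta(z_j)$ lie in $\bar y$. The required term results from applying
$$\lambda p\,q_1\ldots q_r\,\alpha\,\ell\,\bar y.\ p\,\alpha\,\ell\,(q_1\,\alpha\,\ell\,\bar y)\cdots(q_r\,\alpha\,\ell\,\bar y)$$
to $\langle Q\rangle_{\bar z,x}$ and the terms $\langle\vartheta(z_j)\rangle_{\bar y}$. The induction hypothesis covers all these arguments.

In the remaining case $Q$ is pure and, since $k\ge1$, is not a variable. Then $Q^*=_\beta e$, and the required term is $\lambda\alpha\,\ell\,\bar y\,x.e$.

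Put all the combinators just used in $\mathcal C$. Since $\mathcal T$ and $\Sigma'$ are finite and the lists have bounded length, there are finitely many up to renaming. ∎

**Theorem 17.** *Let $\Sigma'$ extend $\Sigma_\lambda$ without adding constants of family $\mathsf{tm}$ or $\mathsf{is}$. For any subordination on $\Sigma'$ and any world $W$, every $\mathcal M_{\mathsf w}$ proof of $\cdot;\emptyset\vdash_WT_{\mathsf{is}}$ uses $\mathsf{new}$.*

*Proof.* Suppose $\mathcal P$ avoids $\mathsf{new}$. We interpret its sequents in the empty context alone, ignoring their worlds. Atoms have their truth values there, so block atoms are false. Connectives are classical. Free and quantified variables range over the well-typed *small* terms.

Every sequent of $\mathcal P$ holds in this interpretation:

- The logical rules and $\mathsf{inst}$ are sound because their witnesses have small values, by Lemma 15(2).
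- The rule $\mathsf{case}$ is sound by Lemma 6 and Lemma 15(3).
- The rule $\mathsf{ord}$ is sound by Lemma 5.
- The rule $\mathsf{ind}$ is sound by induction on the values of measures, restricted to small terms.
- For $\mathsf{world}$, restrict the substitution to $\Psi|_S$ and use the premise.

By Lemma 15(1), every closed pure $M$ therefore has a small $D$ of type $\mathsf{is}\,M$.

We claim that $D^*$ is a copy of $M$. More generally, let $M$ be pure and $D:\mathsf{is}\,M$ in a context of pairs $x_i{:}\mathsf{tm},u_i{:}\mathsf{is}\,x_i$. Let $M^\circ$ result from replacing $\mathsf{app},\mathsf{lam},x_i$ by $\alpha,\ell,u_i$. We show $D^*=_\beta M^\circ$ by induction on $D$. The hypothesis on $\Sigma'$ leaves three cases.

- If $D=u_i$, then $M=x_i$.
- If $D=\mathsf{isapp}\,M_1\,M_2\,D_1\,D_2$, then $D^*=_\beta\alpha\,M_1^\circ\,M_2^\circ$.
- If $D=\mathsf{islam}\,(\lambda x.M_1)\,(\lambda x\,u.D_1)$, then $D^*=_\beta\ell(\lambda u.M_1^\circ[e/x])$. This is $M^\circ$, because $x$ does not occur in $M_1^\circ$.

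Every closed term of type $L$ has a long normal form $\lambda\alpha\,\ell.M^\circ$ for some closed pure $M$. Choose a small $D:\mathsf{is}\,M$ and a closed narrow representative $Q$ of $D$. Then
$$\lambda\alpha\,\ell.M^\circ=_{\beta\eta}\lambda\alpha\,\ell.Q^*.$$
By Lemma 16, $L$ is finitely generated. This contradicts Joly's theorem. ∎

**Corollary 18.** *Over such a $\Sigma'$, no totality record in which all worlds are empty has a predicate of kind $\Pi m{:}\mathsf{tm}.\,\mathsf{is}\,m\to\mathsf{type}$ whose first argument is an input and whose second is an output.*

*Proof.* Theorem 13 would prove its totality statement without $\mathsf{new}$. The logical rules would then give $T_{\mathsf{is}}$, contradicting Theorem 17. ∎

## 7 Conclusions and Future Work

We have extended proof extraction to totality checks that use lemmas and regular worlds. We have also shown that both features demand more of the target logic. Lemmas take us beyond $\mathcal M_2$. The extension of contexts cannot be replaced by the other rules of $\mathcal M_{\mathsf w}$, even for a statement about closed terms.

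Our specification has limits. Mutually recursive predicates share a world, and the hypotheses of a premise may mention only variables already known. We do not treat Twelf's definitions, uniqueness declarations or constraint domains. Our order rules also omit the decomposition of assumed comparisons studied in [10].

Further refinement steps and order rules can be added to the checks and the logic together. Theorems 9 and 13 continue to hold as long as the additions satisfy Lemma 5 and the first assertion of Lemma 6. It remains to make an implementation of Twelf emit totality records, and to translate the resulting proofs into an existing system such as that of [8].

## References

1. H. Barendregt, W. Dekkers and R. Statman. *Lambda Calculus with Types*. Cambridge University Press, 2013.
2. R. Harper, F. Honsell and G. Plotkin. A framework for defining logics. *Journal of the ACM* 40(1), 1993.
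3. R. Harper and D. Licata. Mechanizing metatheory in a logical framework. *Journal of Functional Programming* 17(4–5), 2007.
4. S. Hetzl and T. L. Wong. Some observations on the logical foundations of inductive theorem proving. *Logical Methods in Computer Science* 13(4), 2017.
5. C. Johnson and G. Nadathur. Transporting theorems about typeability in LF across schematically defined contexts. *PPDP*, 2025. arXiv:2509.26362.
6. T. Joly. The finitely generated types of the λ-calculus. *TLCA*, 2001.
7. D. Miller. Unification under a mixed prefix. *Journal of Symbolic Computation* 14(4), 1992.
8. G. Nadathur and M. Southern. A logic for reasoning about LF specifications. arXiv:2107.00111.
9. F. Pfenning and C. Schürmann. *Twelf User's Guide*, version 1.4, 2002.
10. B. Pientka. Termination and reduction checking for higher-order logic programs. *IJCAR*, 2001.
11. B. Pientka and A. Abel. Well-founded recursion over contextual objects. *TLCA*, 2015.
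12. A. Poswolsky and C. Schürmann. *Factoring Report*. Technical report, Yale University, 2003.
13. E. Rohwedder and F. Pfenning. Mode and termination checking for higher-order logic programs. *ESOP*, 1996.
14. C. Schürmann. *Automating the Meta Theory of Deductive Systems*. PhD thesis, Carnegie Mellon University, 2000.
15. C. Schürmann and F. Pfenning. Automated theorem proving in a simple meta-logic for LF. *CADE*, 1998.
16. C. Schürmann and F. Pfenning. A coverage checking algorithm for LF. *TPHOLs*, 2003.
17. R. Virga. *Higher-Order Rewriting with Dependent Types*. PhD thesis, Carnegie Mellon University, 1999.
18. Y. Wang and G. Nadathur. Towards extracting explicit proofs from totality checking in Twelf. *LFMTP*, 2013. arXiv:1307.1738.
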